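# The Price of Defense: Sharp Limits on Reproducible Argument Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to automated judging asks a language model only for pairwise attack scores and leaves the ranking to a fixed graph rule. The rule should give similar rankings for different judges, and it should reward arguments that are defended. We determine how far these goals are compatible, over all ranking rules. Suppose that distinct pairs are scored independently on a finite scale, and that two judges' scores of a pair have maximal correlation at most $\rho$. If a fraction $\Delta$ of a rule's comparisons cannot be predicted from boundedly many statistics of order $k$, then the judges disagree on at least a fraction $\frac2\pi\arccos(\rho^{k+1})\,\Delta-o(1)$ of comparisons. The bound is attained for every $k$, $\rho$ and $\Delta$. On homogeneous debates, counting attacks is asymptotically the most reproducible anonymous rule, and every deeper layer of reasoning has an additive cost. The GRASP operator attains the optimum for counting and, on one parameter line, the optimum for two-step defense. The main tool is a Majority is Stablest theorem of every order. It also gives the exact noise stability above which a balanced Boolean function must correlate with a halfspace.

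## 1 Introduction

Different language models often rank the arguments of one debate very differently. Misra, Orvieto, Abebe and Cevher [1] proposed to ask each model only how strongly one argument attacks another, and to compute the ranking from the resulting graph. Their rule, GRASP, lowers the score of an attacked argument and raises it when the attackers are themselves attacked. In their experiments it raises Kendall agreement between judges from below $0.35$ to about $0.62$.

The same paper reports that GRASP rankings have Spearman correlation between $-0.95$ and $-1$ with total incoming attack [1, Appendix F.1]. The reproducible rankings are thus close to rankings that ignore defense. This could be a feature of one operator, which a better design would remove. It could also be forced on every rule. This leads to the following question.

> **Research question.** Given how well two judges agree on individual attacks, how well can their rankings agree if the ranking rule really depends on defense?

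We answer it for arbitrary rules, with no assumption of continuity, locality or efficient computability. We measure the *depth* of a rule by the share of its comparisons that low-order statistics of the graph cannot predict. The least possible disagreement is then a linear function of depth, and we find its slope. For a rule that is entirely unpredictable from attack tallies, Kendall agreement is asymptotically at most $\frac2\pi\arcsin\rho^2$. Each further order costs another factor $\rho$ inside the arcsine.

The Majority is Stablest theorem [2] gives $\frac2\pi\arcsin\rho$ and does not distinguish counting from defense. We prove a hierarchy of sharp bounds that does.

**Contributions.**

- We determine the **exact trade-off** between reproducibility and depth over all ranking semantics (Theorem 3.1).
- We prove a **higher-order Majority is Stablest theorem** for general product sources (Theorem 3.2).
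- We show that on homogeneous debates **counting attacks is optimal**, with an additive penalty for depth at every order (Theorem 4.1).
- We find the **limit law of GRASP** on these debates, and show that it is extremal at both ends of a critical window (Theorem 4.2).

## 2 Reproducibility and Depth

### 2.1 Background: Ranking Semantics

An argumentation framework is a directed graph of attacks [3]. We use arguments $1,\dots,n$ and a matrix $W\in[0,1]^{n\times n}$ with zero diagonal, where $W_{ij}$ scores the attack of $i$ on $j$. The *in-strength* of $j$ is $\sum_iW_{ij}$.

A *ranking semantics* $\sigma$ is any map from such matrices to total preorders [4, 5]. Its *verdict* $\sigma_{ij}(W)$ is $1$, $\frac12$ or $0$ according as $i$ is above, tied with or below $j$. It is *anonymous* if it commutes with relabeling the arguments.

GRASP with its default defense matrix $D=W^2$ sorts the arguments by a solution of
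$$
s_j=\frac{1+\beta\sum_kD_{kj}s_k}{1+\alpha\sum_iW_{ij}s_i}.\tag{1}
$$
There is exactly one solution in $[0,2]^n$ if $\alpha\|W\|_1\le\frac14$ and $\beta\|D\|_1\le\frac14$, where $\|\cdot\|_1$ is the largest column sum [1, Theorem 3.1].

### 2.2 Interaction Graphs with Two Judges

Fix $0<\rho<1$ and $\kappa>0$. A *$(\rho,\kappa)$-source* is a finite family of independent, finitely supported pairs $(X_e,Y_e)$ such that:

- every atom of $(X_e,Y_e)$ has probability at least $\kappa$;
- no function of $X_e$ has correlation above $\rho$ with a function of $Y_e$.

A *$(\rho,\kappa)$-debate* is a source $(W_{ij},W'_{ij})_{i\ne j}$ with values in $[0,1]^2$. The matrices $W$ and $W'$ are the outputs of two judges. Every ordered pair may have its own law, and the judges may have different marginals. The laws can therefore encode any fixed pattern of stance, topic, quality and judge bias.

We use three special cases.

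- In a *class debate* the arguments are partitioned into classes, and the law of $(i,j)$ depends only on the classes of $i$ and $j$. With one class the debate is *homogeneous*.
- The judges are *interchangeable* if each pair $W_{ij},W'_{ij}$ is conditionally i.i.d. given some hidden variable.
- Under the *binary law* with mean $\mu$, $W_{ij}$ is Bernoulli$(\mu)$. With probability $\rho$, $W'_{ij}$ copies it, and otherwise $W'_{ij}$ is drawn afresh. These judges are interchangeable: let each copy a hidden bit with probability $\sqrt\rho$.

Put $\operatorname{dis}(u,v)=u+v-2uv$ and
$$
\operatorname{Swap}(\sigma)=\binom n2^{-1}\sum_{i<j}\mathbb E\operatorname{dis}\big(\sigma_{ij}(W),\sigma_{ij}(W')\big).
$$
This is the expected normalized swap distance when ties are broken independently at random. The expected Kendall agreement is $\tau=1-2\operatorname{Swap}(\sigma)$.

### 2.3 The Depth of a Semantics

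A *statistic of order $k$* is a sum of terms, each depending on at most $k$ coordinates.

**Definition 2.1 (Depth).** A *$(k,M)$-predictor* is a function $h(Q_1(X),\dots,Q_M(X))$, where the $Q_l$ are statistics of order $k$ with $\mathbb EQ_l^2\le1$, and $h:\mathbb R^M\to[0,1]$ is $M$-Lipschitz. For $f$ with values in $[0,1]$, let
$$
\Delta_{k,M}(f)=\inf\ \mathbb E\operatorname{dis}\big(f(X),h(Q_1(X),\dots,Q_M(X))\big)\in[0,\tfrac12],
$$
with the infimum over all $(k,M)$-predictors. The *depth* $\Delta_{k,M}(\sigma)$ is the average of $\Delta_{k,M}(\sigma_{ij})$ over pairs, with $X=W$.

In a class debate we define $\Delta^\circ_{k,M}(\sigma)\ge\Delta_{k,M}(\sigma)$ by allowing only *pattern counts* when predicting $\sigma_{ij}$. These are the statistics that are invariant under all class-preserving permutations fixing $i$ and $j$.

### 2.4 Interpretation

Statistics of order one are tallies of individual attacks. In a homogeneous debate, the pattern counts of order one record the two scores between $i$ and $j$, the number of attacks of each weight that $i$ and $j$ make and receive, and the overall totals. They do not record who attacks an attacker, which has order two. A reinstatement chain with $d$ edges has order $d$.

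Thus $\Delta_{1,M}$ includes the verdicts in which defense overturns what the tallies predict. It also includes any other higher-order dependence. Defense that is already implied by the laws of the debate, such as discounting attacks from a class known to be weak, can be expressed by a weighted tally and is not counted.

## 3 The Price of Depth

**Theorem 3.1.** For all $k\ge1$, $0<\rho<1$ and $\kappa,\varepsilon>0$ there is an $M$ such that (a) and (b) hold.

**(a)** For every $n$, every $(\rho,\kappa)$-debate and every ranking semantics,
$$
\operatorname{Swap}(\sigma)\ \ge\ \frac2\pi\arccos\big(\rho^{k+1}\big)\,\Delta_{k,M}(\sigma)-\varepsilon.\tag{2}
$$

**(b)** For anonymous semantics on class debates whose classes have at least $M$ members, (2) holds with $\Delta^\circ_{k,M}$.

The bound is exact in the following sense.

**(c)** For every $\delta\in[0,\frac12]$ there are $(\rho,\frac{1-\rho}9)$-debates and an anonymous semantics such that, as $n\to\infty$, $\Delta_{k,M}(\sigma)\to\delta$ for every fixed $M$ and $\operatorname{Swap}(\sigma)\to\frac2\pi\arccos(\rho^{k+1})\,\delta$.

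The constant $M$ does not depend on the size of the debate or on the semantics. So (2) with $k=1$ is also a structure theorem: if two judges nearly agree under some rule, then a typical verdict of that rule is nearly a function of a bounded number of tallies.

Part (a) follows from a statement about arbitrary functions. Let $\Phi$ be the standard normal distribution function. For standard Gaussians $\xi,\xi'$ with correlation $r$, put
$$
J_r(p,q)=\mathbb P\big(\xi\le\Phi^{-1}(p),\ \xi'\le\Phi^{-1}(q)\big).
$$

**Theorem 3.2 (Higher-order Majority is Stablest).** For all $k\ge1$, $0<\rho<1$ and $\kappa,\varepsilon>0$ there are $M$ and $\eta>0$ such that the following hold for every $(\rho,\kappa)$-source and all $[0,1]$-valued $f(X)$ and $g(Y)$.

**(a)** $\mathbb E\operatorname{dis}(f,g)\ge\frac2\pi\arccos(\rho^{k+1})\,\Delta_{k,M}(f)-\varepsilon$.

**(b)** If $|\operatorname{Cov}(f,h(Q))|\le\eta$ for every $(k,1)$-predictor $h(Q)$, then
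$$
\mathbb E[f(X)g(Y)]\le J_{\rho^{k+1}}(\mathbb Ef,\mathbb Eg)+\varepsilon.
$$

The value $J_{\rho^{k+1}}$ in (b) is best possible for every pair of means.

The hypothesis of (b) holds if $f$ has covariance at most $\eta^2/16$, in absolute value, with every threshold $\mathbf 1[Q>t]$ of order $k$. Indeed, Chebyshev's inequality then gives $|\operatorname{Cov}(f,h(Q))|\le\int\min(\eta^2/16,t^{-2})\,dt=\eta$.

In particular, a balanced function $\{\pm1\}^N\to\{\pm1\}$ with noise stability above $\frac2\pi\arcsin\rho^2+\varepsilon$ has covariance $\Omega_{\rho,\varepsilon}(1)$ with a halfspace. Mossel and Neeman [6] constructed noise-stable functions with vanishing correlation with all halfspaces. Their stability tends to $\frac2\pi\arcsin\rho^2$ (Appendix B.6), so this threshold is exact.

All proofs are in Appendix B.

## 4 Counting Attacks and the GRASP Operator

### 4.1 The Most Reproducible Semantics

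In a homogeneous debate an anonymous rule has no fixed order to rely on. Some disagreement is then unavoidable even at depth zero.

**Theorem 4.1.** Fix the law of a homogeneous $(\rho,\kappa)$-debate, and let $\varepsilon>0$. There is an $M$ such that, for $n\ge M$, every anonymous semantics satisfies $\operatorname{Swap}(\sigma)\ge\frac1\pi\arccos\rho-\varepsilon$. If the judges are interchangeable, then moreover
$$
\operatorname{Swap}(\sigma)\ \ge\ \frac{\arccos\rho}\pi+\frac4\pi(1-\rho)\sum_{k\ge1}\rho^k\,\Delta^\circ_{k,M}(\sigma)^2-\varepsilon.\tag{3}
$$

Under the binary law, counting attackers attains $\frac1\pi\arccos\rho$ in the limit. For other interchangeable judges with maximal correlation $\rho$, it is attained by the tally $\sum_i\phi(W_{ij})$, where $\phi$ is nonconstant and $\mathbb E[\phi(W'_{ij})\mid W_{ij}]=\rho\,\phi(W_{ij})$. Both facts follow from the central limit theorem. By (3), every asymptotically optimal rule is essentially a function of attack counts.

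| $\rho$ | Any anonymous rule, homogeneous debate | Unpredictable at order 1 | Unpredictable at order 2 |
|---|---|---|---|
| 0.55 | 0.37 | 0.20 | 0.11 |
| 0.80 | 0.59 | 0.44 | 0.34 |
| 0.95 | 0.80 | 0.72 | 0.66 |

*Table 1: The largest limiting Kendall agreement, $\frac2\pi\arcsin\rho^d$ for $d=1,2,3$.*

### 4.2 The Limit Law of GRASP

**Theorem 4.2.** Fix a homogeneous law whose two marginals coincide, with mean $\mu$, variance $v>0$ and Pearson correlation $r$. Let $0<a<\frac14$ and $0\le b_n\le a$, with $\sqrt n\,(a-b_n)\to t\in[0,\infty]$. Let $\sigma$ be GRASP with
$$
\alpha=\frac a{n\mu},\qquad\beta=\frac{b_n}{(n\mu)^2},
$$
with all arguments tied when the conditions after (1) fail. Define $\theta\in[0,\frac\pi2]$ by $\cot\theta=\dfrac{t\mu}{a(1+a)\sqrt v}$. Then
$$
\operatorname{Swap}(\sigma)\to\frac1\pi\arccos\big(r\cos^2\theta+r^2\sin^2\theta\big).
$$
The expected swap distance between $\sigma(W)$ and the ranking by lowest in-strength tends to $\theta/\pi$. So do $\Delta_{1,M}(\sigma)$ and $\Delta^\circ_{1,M}(\sigma)$, as $n\to\infty$ and then $M\to\infty$.

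Under the binary law $r=\rho$, and there are three regimes.

- For fixed $b_n=b<a$ we have $\theta=0$. GRASP is optimally reproducible, and it agrees with attack counting on almost all pairs.
- For $b_n=a$ we have $\theta=\frac\pi2$. The first-order effects of attack and defense cancel. GRASP has depth $\frac12$ and attains (2) with $k=1$.
- The transition occurs in a window of width $n^{-1/2}$.

Letting $\theta\to0$ shows that the exponent $2$ in (3) cannot be lowered. Taking $\theta=\frac\pi2$ and $\rho\to0$ shows that the constant $\frac4\pi$ cannot be raised.

## 5 Conclusion and Discussion

When judges disagree locally, dependence on higher-order structure has a cost in reproducibility that no aggregation rule can avoid. Theorem 3.1 gives that cost exactly. On homogeneous debates, selecting a semantics for inter-judge agreement alone selects a rule determined by attack counts. Agreement is therefore best reported together with a measure of depth, such as the error of the best tally-based predictor of the verdicts.

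**Limitations and Future Work.** The constants $M$ and $\eta$ come from compactness and are not explicit, so the theorems give no numerical guarantee for a debate with twenty arguments. We assume independence across pairs and a fixed lower bound on atoms, which excludes sparse random graphs. The parameter $\rho$ is the correlation left after the laws of the pairs are fixed, and it differs from the raw matrix correlation measured in [1]. Theorem 4.2 agrees qualitatively with the in-strength correlations reported there, but does not model those debates or their default parameters. Effective bounds, dependent judgments and the exact curve between the two homogeneous endpoints remain open.

# Appendix

## A Related Work

**Gradual semantics and argument ranking.** Ranking semantics are usually compared through axioms on a fixed graph [4, 5]. For numerical rules, such as the h-categorizer [20], GRASP [1] and recent bipolar semantics [21], a central theoretical question is convergence. We instead optimize agreement between judges over all rules.

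**Ranking from noisy graphs.** Counting wins is optimal or nearly optimal for recovering a planted ranking in several models [22, 23]. Shen and Kolaczyk [24] study when the top vertices of a network survive edge noise. These works fix a target ranking. We have no target, and we constrain how the rule uses the graph.

**Noise stability.** Borell's inequality [7] and its functional form [8] give the bound $J_\rho$ in Gaussian space. The same bound holds on product spaces for functions with low influences [2] and for resilient functions [9]. The first assertion of Theorem 4.1 is essentially a consequence of that theory. Noise-stable monotone functions correlate with halfspaces [10], while general noise-stable functions need not [6]. Theorem 3.2 determines how stable such exceptions can be, at every order.

**Limits of polynomials.** The decomposition of Gaussian polynomials into nearly Gaussian pieces that we adapt is due to De and Servedio [11]. De, Mossel and Neeman [12] used it to reduce the dimension of noise stability problems. Limit versions appear in [13, 14, 15], and Jones [15] uses one to reprove a robust Borell inequality. Janson [18] gave the corresponding description of subgraph counts. Lemma B.5 is a central limit theorem of de Jong's type [16], proved by the characteristic-function method of [17]. Quasirandom groups were introduced by Gowers [19].

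**Positioning.** We do not claim the Gaussian decomposition as a new idea. We prove a version for two correlated discrete sources that respects symmetry. Our contributions are the conditional inequality at every order (Proposition B.7), the sharp bounds that follow from it, and the limit law of GRASP.

## B Proofs

**Proof sketch.** We pass to a limit of putative counterexamples. In the limit, the information that appears at level $d$ and is not a function of lower levels is Gaussian and independent of those levels. Its correlation across judges is at most $\rho^d$. We condition on everything of order at most $k$ and apply Borell's inequality to the rest.

### B.1 Preliminaries

Let $Z=(Z_e)$ have independent coordinates with atoms at least $\kappa$. We will take $Z_e=(X_e,Y_e)$ or $Z_e=X_e$. Write $\|\cdot\|$ for the $L^2$ norm. Constants $C$ depend only on $\kappa$ and the orders involved.

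Fix an orthonormal basis of the mean-zero functions of each $Z_e$, using the same basis for coordinates with the same law. A *monomial of level $d$* is a product of basis functions from $d$ distinct coordinates. These monomials form an orthonormal basis of a space $\mathsf H_d$, and the statistics of order $d$ are $\mathsf H_0\oplus\dots\oplus\mathsf H_d$.

Let $U_S$ be the part of $U$ on monomials with coordinate set $S$. Let $\mathbb E_e$ average over $Z_e$, and put
$$
L_eU=U-\mathbb E_eU=\sum_{S\ni e}U_S,\qquad L=\sum_eL_e.
$$
Then $L$ acts on $\mathsf H_d$ as multiplication by $d$. We use two standard facts.

- **(H)** Statistics of bounded order satisfy $\|U\|_4\le C\|U\|$ [25, Chapter 10].
- **(T)** The operator $Tg=\mathbb E[g(Y)\mid X]$ maps level $d$ to level $d$ with norm at most $\rho^d$. Indeed, it is a tensor product of operators that fix constants and have norm at most $\rho$ on mean-zero functions.

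**Theorem B.1 (Borell [7]; see [8]).** Let $\xi,\xi'$ be jointly Gaussian standard vectors with $\mathbb E\,\xi\xi'^\top=rI$, where $0<r<1$. For measurable $[0,1]$-valued $\phi$ and $\psi$, we have $\mathbb E\,\phi(\xi)\psi(\xi')\le J_r(\mathbb E\phi,\mathbb E\psi)$.

**Lemma B.2.** Let $\xi,\xi'$ be jointly Gaussian standard vectors whose cross-covariance $B=\mathbb E\,\xi\xi'^\top$ has operator norm at most $r$. For $\phi,\psi$ as above, $\mathbb E\,J_r(\phi(\xi),\psi(\xi'))\le J_r(\mathbb E\phi,\mathbb E\psi)$.

*Proof.* Realize $\xi'$ as $r^{-1}B^\top\tilde\xi+\zeta$. Here $\tilde\xi$ is an $r$-correlated copy of $\xi$, and $\zeta$ is an independent Gaussian with covariance $I-r^{-2}B^\top B$. Averaging $\psi$ over $\zeta$ extends Theorem B.1 to every such $B$. Now append an independent pair $(z,z')$ with correlation $r$, and apply the extension to $\mathbf 1[z\le\Phi^{-1}(\phi(\xi))]$ and $\mathbf 1[z'\le\Phi^{-1}(\psi(\xi'))]$. ∎

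With $x=\Phi^{-1}(p)$ and $y=\Phi^{-1}(q)$, we have $\partial_pJ_r=\Phi\big((y-rx)/\sqrt{1-r^2}\big)$. So $J_r$ is concave and 1-Lipschitz in each variable, and $J_r(p,q)\ge pq$. Sheppard's formula gives $1-2J_r(\frac12,\frac12)=\frac1\pi\arccos r$.

**Lemma B.3.** For all $p,q\in[0,1]$, we have $p+q-2J_r(p,q)\ge\frac2\pi\arccos(r)\min(p,1-p)$.

*Proof.* The left side is the probability that $\mathbf 1[\xi\le x]\ne\mathbf 1[\xi'\le y]$. Given $\xi'$, the median of $\xi$ is $r\xi'$. So the minimum over $q$ is attained at $y=x/r$. Call it $\psi(p)$. The derivative in $q$ vanishes at the minimizer, and hence
$$
\psi'(p)=1-2\Phi\big(x\sqrt{1-r^2}/r\big).
$$
This is decreasing in $p$. Thus $\psi$ is concave and nonnegative, with $\psi(\frac12)=\frac1\pi\arccos r$. ∎

### B.2 Flat Statistics Are Gaussian

For $F\in\mathsf H_d$ and $0\le a\le d$, let $[F]_a$ be the matrix of the bilinear form $(U,V)\mapsto\mathbb E[FUV]$ on $\mathsf H_a\times\mathsf H_{d-a}$. Its entry at two monomials is a coefficient of $F$ if their coordinate sets are disjoint, and zero otherwise. Hence $\|[F]_a\|_{\rm HS}^2=\binom da\|F\|^2$. For $d\ge1$ define the seminorm
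$$
\lambda(F)=\max\Big\{\max_e\|L_eF\|,\ \max_{0<a<d}\|[F]_a\|_{\rm op}\Big\}.
$$
For $d\ge2$, $\|L_eF\|^2$ is the sum of the squared norms of at most $1/\kappa$ rows of $[F]_1$. Therefore
$$
\|L_eF\|\le\kappa^{-1/2}\|[F]_1\|_{\rm op}.\tag{4}
$$
If $F$ depends only on $X$, then $\lambda(F)$ is the same whether computed from $X$ or from $(X,Y)$, since extending the bases only pads the matrices with zeros. An $L^2$-bounded sequence in $\mathsf H_d$ is *flat* if $\lambda$ tends to zero along it.

**Lemma B.4 (Triple products).** Let $F\in\mathsf H_d$, $G\in\mathsf H_p$ and $U\in\mathsf H_q$, with $d\ge1$ and $|p-q|\ne d$. Then $|\mathbb E[FGU]|\le C\lambda(F)\|G\|\|U\|$.

*Proof.* A term $\mathbb E[F_{S_1}G_{S_2}U_{S_3}]$ vanishes if some coordinate lies in exactly one of the three sets. So we may assume
$$
S_1=R\cup A\cup B,\qquad S_2=R\cup A\cup E,\qquad S_3=R\cup B\cup E,
$$
with $R,A,B,E$ disjoint.

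*Terms with $R=\emptyset$.* The sizes $a,b,c$ of $A,B,E$ are determined by $a+b=d$, $a+c=p$ and $b+c=q$. If such terms exist, then $|a-b|=|p-q|\ne d$, so $0<a<d$. By orthonormality their sum is
$$
\sum_{\chi,\chi',\chi''}[F]_a(\chi,\chi')\,[G]_a(\chi,\chi'')\,[U]_b(\chi',\chi''),
$$
over monomials of levels $a,b,c$. Its absolute value is at most $\|[F]_a\|_{\rm op}\|[G]_a\|_{\rm HS}\|[U]_b\|_{\rm HS}$, as required.

*Terms with $R\ne\emptyset$.* Since $\|F_{S_1}\|_\infty\le\kappa^{-d/2}\|F_{S_1}\|$, each term is at most $C\|F_{S_1}\|\|G_{S_2}\|\|U_{S_3}\|$ in absolute value. Put $w_F(R)^2=\sum_{S\supseteq R}\|F_S\|^2$, and define $w_G,w_U$ likewise. The inequality
$$
\sum x_{AB}\,y_{AE}\,z_{BE}\le\|x\|_{\rm HS}\|y\|_{\rm HS}\|z\|_{\rm HS}
$$
bounds the sum for a fixed $R$ by $Cw_F(R)w_G(R)w_U(R)$. We have $w_F(R)\le\lambda(F)$, $\sum_Rw_G(R)^2\le2^p\|G\|^2$ and $\sum_Rw_U(R)^2\le2^q\|U\|^2$. Cauchy–Schwarz over $R$ finishes the proof. ∎

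**Lemma B.5 (Gaussian limits).** For $F\in\mathsf H_d$ with $d\ge1$ and a real statistic $K$ of order $d$,
$$
\big|\mathbb E[Fe^{iK}]-i\,\mathbb E[FK]\,\mathbb Ee^{iK}\big|\le C\lambda(F)\big(\|K\|+\|K\|^2\big).\tag{5}
$$
Consequently, let $(F,G)$ be a joint limit in law of a flat sequence in $\mathsf H_d$ and an $L^2$-bounded sequence of order $d$, with $\mathbb E[FG]=0$. Then
$$
\mathbb Ee^{i(tF+G)}=e^{-t^2\|F\|^2/2}\,\mathbb Ee^{iG}.\tag{6}
$$

*Proof.* Let $Z^e$ be $Z$ with coordinate $e$ resampled. Put $\nabla_eU=U(Z)-U(Z^e)$ and $\Gamma(U,V)=\frac12\sum_e\mathbb E[\nabla_eU\,\nabla_eV\mid Z]$. Expanding the product gives
$$
2\Gamma(U,V)=U\,LV+V\,LU-L(UV),\qquad\mathbb E\,\Gamma(U,V)=\mathbb E[V\,LU].
$$
Thus $d\,\mathbb E[Fe^{iK}]=\mathbb E\,\Gamma(F,e^{iK})$. By Taylor's formula, $|\nabla_ee^{iK}-ie^{iK}\nabla_eK|\le\frac12|\nabla_eK|^2$. Also $\nabla_eU=\nabla_eL_eU$ for every $U$. So (H) gives
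$$
\big|d\,\mathbb E[Fe^{iK}]-i\,\mathbb E[e^{iK}\Gamma(F,K)]\big|\le C\sum_e\|L_eF\|\,\|L_eK\|^2\le C\lambda(F)\|K\|^2.
$$

The statistic $\Gamma(F,K)$ has order $2d$ and mean $d\,\mathbb E[FK]$. Let $K_p$ be the level-$p$ part of $K$, where $p\le d$. For $U\in\mathsf H_q$ with $1\le q\le2d$,
$$
2\,\mathbb E[U\,\Gamma(F,K_p)]=(d+p-q)\,\mathbb E[FK_pU].
$$
This is zero when $q=d+p$. Otherwise $|p-q|\ne d$, because $p-q<d$, and Lemma B.4 applies. Hence $\|\Gamma(F,K)-d\,\mathbb E[FK]\|\le C\lambda(F)\|K\|$, and (5) follows.

For (6), take $K=tF+G$ and pass to the limit, using (H) for uniform integrability. The function $\varphi(t)=\mathbb Ee^{i(tF+G)}$ then satisfies $\varphi'(t)=-t\|F\|^2\varphi(t)$. ∎

### B.3 The Limit Space

Consider a sequence of $(\rho,\kappa)$-sources indexed by $m$. Let a finite group $\mathfrak G_m$ permute the coordinates of the $m$th source, preserving their laws. We assume that the groups are *quasirandom*: for each $l$ and all large $m$, every real representation of $\mathfrak G_m$ of dimension at most $l$ is trivial.

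Trivial groups qualify. So do products of alternating groups whose smallest degree tends to infinity, because for $N\ge6$ every nontrivial representation of $A_N$ has dimension at least $N-1$. Below, *invariant* means invariant under $\mathfrak G_m$.

Fix a nonprincipal ultrafilter, and take limits in $m$ along it. Finitely many $L^2$-bounded sequences $U^{(m)}(X,Y)$ have a joint limit law, by tightness. These laws are consistent. By Kolmogorov's extension theorem, one probability space carries a limit variable $U$ for every such sequence. Relations given by a fixed continuous function pass to the limit, since their graphs are closed. Inner products pass to the limit for sequences that are uniformly bounded or, by (H), of bounded order.

We define the following spaces from limits of invariant functions of $X$.

- $\mathcal H_d$ consists of the limits of elements of level $d$.
- For $d\ge1$, $\mathcal V_d=\mathcal H_0\oplus\dots\oplus\mathcal H_d$. It is isometric to an ultraproduct of Hilbert spaces, and so is complete.
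- $\mathcal V_0\subseteq\mathcal V_1$ is the span of the limits of invariant functions of at most one coordinate.
- $\mathcal F_d$ is the completed $\sigma$-algebra generated by $\mathcal V_d$, and $\mathcal F_\infty=\bigvee_d\mathcal F_d$.
- For $d\ge1$, $\mathcal G_d\subseteq\mathcal H_d$ consists of the elements of $\mathcal V_d$ orthogonal to $\mathcal V_{d-1}$ and to every product $UV$ with $U\in\mathcal H_a$, $V\in\mathcal H_{d-a}$ and $0<a<d$.

Projection onto a level commutes with the group. So, for $d\ge1$, $\mathcal V_d$ contains all limits of invariant statistics of order $d$, including the products just mentioned. Those products are $\mathcal F_{d-1}$-measurable. Orthogonal projection in $\mathcal V_d$ therefore gives
$$
\mathcal F_d=\mathcal F_{d-1}\vee\sigma(\mathcal G_d).\tag{7}
$$
Primes denote the same objects built from $Y$.

**Lemma B.6 (Gaussian layers).** For $d\ge1$, the space $\mathcal G_d+\mathcal G'_d$ is a centered Gaussian space independent of $\mathcal F_{d-1}\vee\mathcal F'_{d-1}$.

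*Proof.* Let $F\in\mathcal G_d$ be the limit of invariant $F^{(m)}\in\mathsf H_d$. We first show that this sequence is flat, computing in the space of $X$.

Let $d\ge2$. Suppose that $\|[F^{(m)}]_a\|_{\rm op}\ge c>0$ along the ultrafilter, for some $0<a<d$. The bilinear form is invariant, so its top left and right singular spaces are representations of $\mathfrak G_m$. Their dimension is at most $\binom da\|F^{(m)}\|^2/c^2$, which is bounded. By quasirandomness they consist of invariant vectors. Thus there are invariant unit vectors $U^{(m)}\in\mathsf H_a$ and $V^{(m)}\in\mathsf H_{d-a}$ with $\mathbb E[F^{(m)}U^{(m)}V^{(m)}]\ge c$. This contradicts $F\in\mathcal G_d$. With (4), flatness follows.

Let $d=1$. Suppose that $\|L_eF^{(m)}\|\ge c$ for some $e=e_m$. The orbit of $e$ has size at most $\|F^{(m)}\|^2/c^2$. Its permutation representation is therefore trivial, so $e$ is fixed. Then the limit of $L_eF^{(m)}$ lies in $\mathcal V_0$ and has inner product at least $c^2$ with $F$. This is again a contradiction.

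The same holds for $\mathcal G_d'$. So every $F\in\mathcal G_d+\mathcal G'_d$ is the limit of a flat sequence in the space of $(X,Y)$. It is orthogonal to every $G\in\mathcal V_{d-1}+\mathcal V'_{d-1}$. For $d\ge2$ this holds because the levels differ. For $d=1$ it holds because $\max_e\|L_eF^{(m)}\|\to0$. Hence (6) holds for all $F$ and $G$ in these two linear spaces, which proves the lemma. ∎

### B.4 A Conditional Borell Inequality

Let $f$ and $g$ be limits of invariant $[0,1]$-valued functions $f^{(m)}(X)$ and $g^{(m)}(Y)$. Put
$$
f_k=\mathbb E[f\mid\mathcal F_k],\qquad g_k=\mathbb E[g\mid\mathcal F'_k],\qquad\delta_k=\mathbb E\min(f_k,1-f_k).
$$

**Proposition B.7.** For $0\le k<l\le\infty$ and $r=\rho^{k+1}$,
$$
\mathbb E\,J_r(f_l,g_l)\le\mathbb E\,J_r(f_k,g_k),\tag{8}
$$
$$
\mathbb E[fg]\le\mathbb E\,J_r(f_k,g_k).\tag{9}
$$

*Proof.* By Lemma B.6, the $\sigma$-algebra $\mathcal F_k\vee\mathcal F'_k$ and the Gaussian spaces $\mathcal G_d+\mathcal G'_d$, $d>k$, are mutually independent. Choose a finite orthonormal family $\xi$ in the span of the $\mathcal G_d$ with $k<d\le l$. Choose $\xi'$ likewise from the $\mathcal G'_d$. Then $(\xi,\xi')$ is Gaussian and independent of $\mathcal F_k\vee\mathcal F'_k$. By (T), its cross-covariance has norm at most $r$.

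Write $\mathbb E[f\mid\mathcal F_k,\xi]=\phi(\xi)$, where $\phi$ is an $\mathcal F_k$-measurable random function with values in $[0,1]$. Its Gaussian mean is $f_k$. Write $\mathbb E[g\mid\mathcal F'_k,\xi']=\psi(\xi')$ in the same way. Lemma B.2, applied conditionally on $\mathcal F_k\vee\mathcal F'_k$, gives
$$
\mathbb E\,J_r(\phi(\xi),\psi(\xi'))\le\mathbb E\,J_r(f_k,g_k).
$$
By (7), we can choose the families so that $\phi(\xi)$ and $\psi(\xi')$ are arbitrarily close in $L^2$ to $f_l$ and $g_l$. This proves (8).

Next we show that $\mathbb E[fg]=\mathbb E[f_\infty g_\infty]$. Let $\mathcal B$ be the $L^2$-closure of the limits of uniformly bounded invariant functions of $X$. It contains $f$. It also contains $L^2(\mathcal F_\infty)$, because it contains all bounded continuous functions of finitely many elements of $\bigcup_d\mathcal V_d$.

By (T), $Tg^{(m)}$ is within $\rho^{d+1}$ of an invariant statistic of order $d$, for every $d$. So its limit $Tg$ is $\mathcal F_\infty$-measurable. The identity $\mathbb E[ug]=\mathbb E[u\,Tg]$ passes to the limit and extends to all $u\in\mathcal B$. Taking $u=f-f_\infty$ gives $\mathbb E[fg]=\mathbb E[f_\infty g]$.

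Now exchange the roles of $X$ and $Y$. The same argument shows that $\mathbb E[u(g-g_\infty)]=0$ whenever $u$ is a limit of uniformly bounded invariant functions of $X$, and hence for all $u\in\mathcal B$. Taking $u=f_\infty$ gives the claim.

Since $pq\le J_r(p,q)$, (9) follows from (8) with $l=\infty$. ∎

**Lemma B.8 (Return to finite predictors).** Let $k\ge1$. Then $\lim_m\Delta_{k,m}(f^{(m)})\le\delta_k$, even if predictors may use only invariant statistics.

*Proof.* The indicator $\mathbf 1[f_k>\frac12]$ is $\mathcal F_k$-measurable, and its expected disagreement with $f$ is $\delta_k$. It can be approximated in $L^1$ by $h(Q_1,\dots,Q_l)$, with $Q_j\in\mathcal V_k$ and $h$ Lipschitz into $[0,1]$. Rescale so that the sequences representing the $Q_j$ have norm at most $1$. For large $m$, $h(Q^{(m)}_1,\dots,Q^{(m)}_l)$ is a $(k,m)$-predictor. Its expected disagreement with $f^{(m)}$ converges to that of $h(Q_1,\dots,Q_l)$ with $f$. ∎

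### B.5 Proof of the Bounds in Theorems 3.1 and 3.2

Put $r=\rho^{k+1}$.

*Theorem 3.2(a).* Suppose that there is a counterexample with $M=m$ for every $m$. Take the limit with trivial groups. By (9) and Lemma B.3,
$$
\mathbb E\operatorname{dis}(f,g)\ge\mathbb E\big[f_k+g_k-2J_r(f_k,g_k)\big]\ge\tfrac2\pi\arccos(r)\,\delta_k.
$$
By Lemma B.8, the counterexamples give $\mathbb E\operatorname{dis}(f,g)\le\frac2\pi\arccos(r)\,\delta_k-\varepsilon$. This is a contradiction.

*Theorem 3.2(b).* Take counterexamples with $\eta=1/m$. For $Q\in\mathcal V_k$, the functions $\cos Q^{(m)}$ and $\sin Q^{(m)}$ are fixed affine images of $(k,1)$-predictors. So $\mathbb E[(f-\mathbb Ef)e^{iQ}]=0$. These exponentials span a dense subspace of $L^2(\mathcal F_k)$, and hence $f_k=\mathbb Ef$. Now (9) and the concavity of $J_r(\mathbb Ef,\cdot)$ give $\mathbb E[fg]\le J_r(\mathbb Ef,\mathbb Eg)$, a contradiction.

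*Theorem 3.1(a).* Apply Theorem 3.2(a) to $\sigma_{ij}(W)$ and $\sigma_{ij}(W')$, and average over pairs.

*Theorem 3.1(b).* If the bound fails with $M=m$, then it fails for some pair $(i,j)$. Let $\mathfrak G_m$ be the product of the alternating groups of the classes, with $i$ and $j$ removed. These groups are quasirandom, and $\sigma_{ij}$ is invariant by anonymity.

For $m\ge2k+4$, a monomial of level at most $k$ is fixed by some transposition in each class that avoids $i$ and $j$. Its orbit under the alternating groups is therefore its orbit under the full symmetric groups. So invariant statistics of order $k$ are pattern counts. The proof of Theorem 3.2(a), run with these groups, gives a contradiction. ∎

### B.6 Attack Chains and Sharpness

Take a homogeneous debate as in Theorem 4.2, and put $x_{ij}=(W_{ij}-\mu)/\sqrt v$. Define
$$
P_d(j)=n^{-d/2}\sum x_{i_di_{d-1}}\cdots x_{i_2i_1}x_{i_1j},\qquad F_d=\frac{P_d(1)-P_d(2)}{\sqrt2},
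$$
where $i_1,\dots,i_d$ are distinct and different from $j$. Let $F'_d$ be the same statistic of $W'$.

**Lemma B.9.** The pair $(F_d,F'_d)$ converges in law to a standard Gaussian pair with correlation $r^d$. In every subsequential joint limit, it is independent of any fixed number of $L^2$-bounded statistics of order $d-1$ in the pairs $(W_{ij},W'_{ij})$. This remains true if further independent coordinates are added to the source.

*Proof.* Different directed paths have different edge sets. So $F_d\in\mathsf H_d$, $\|F_d\|\to1$ and $\mathbb E[F_dF'_d]\to r^d$. By Lemma B.5 it suffices to show that $\lambda(P_d(j))\to0$. This is clear for $d=1$.

For $d\ge2$, choose bases containing the $x_{ij}$, and let $0<a<d$. Split $[P_d(j)]_a$ into $\binom da$ matrices, according to which positions along the path are assigned to the row. Each has entries in $\{0,n^{-d/2}\}$.

Suppose that the row edges cover $p$ of the vertices $i_1,\dots,i_d$ and the column edges cover $q$. Some row edge is consecutive to a column edge, so $p+q\ge d+1$. Each row has $O(n^{d-p})$ nonzero entries, and each column has $O(n^{d-q})$. By the Schur test, the operator norm is
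$$
O\big(n^{-d/2}\,n^{(2d-p-q)/2}\big)=O(n^{-1/2}).
$$
Now use (4). Adding coordinates does not change $\lambda$. ∎

For fixed $M$, the functions $h$ of Definition 2.1 form a compact family under locally uniform convergence, and the statistics are tight. So $F_{k+1}$ is asymptotically independent of every sequence of $(k,M)$-predictors.

*Sharpness of Theorem 3.2(b).* Under the binary law, take $f=\mathbf 1[F_{k+1}\le\Phi^{-1}(p)]$ and $g=\mathbf 1[F'_{k+1}\le\Phi^{-1}(q)]$. For each $\eta>0$ the hypothesis holds for large $n$. The means tend to $p$ and $q$, and $\mathbb E[fg]\to J_{\rho^{k+1}}(p,q)$.

*Proof of Theorem 3.1(c).* Let $n_0=\lfloor\sqrt{2\delta}\,n\rfloor$. Give $(i,j)$ the binary law with mean $\frac13$ if $j\le n_0$, and with mean $\frac12+\frac j{6n}$ otherwise. All atoms are at least $(1-\rho)/9$.

The semantics puts first the arguments of in-strength below $0.4n$. It orders them by $(-1)^{k+1}P_{k+1}$, computed in their induced subgraph with $\mu=\frac13$. It orders the others by lowest in-strength. This rule is anonymous.

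By Hoeffding's inequality, with probability tending to one the first group is $\{1,\dots,n_0\}$ for both judges. Moreover, every pair not contained in that group and with $|i-j|>n^{2/3}$ receives a fixed verdict. Such pairs contribute $o(1)$ to both depth and disagreement, and there are only $o(n^2)$ pairs with $|i-j|\le n^{2/3}$.

The pairs inside the first group form a fraction $2\delta+o(1)$ of all pairs. By Lemma B.9, each has depth $\frac12-o(1)$ and disagreement $\frac1\pi\arccos\rho^{k+1}+o(1)$. ∎

*The halfspace threshold.* Split $l^2$ uniform signs into $l$ blocks of size $l$, with block sums $S_1,\dots,S_l$. The set $\{\sum_b(S_b^2/l-1)\le0\}$ has covariance $O(l^{-1/200})$ with every halfspace [6, Proposition 1.2]. Its defining polynomial lies in $\mathsf H_2$ and has variance $2(l-1)$, while its matrix $[\,\cdot\,]_1$ has norm at most $2$. After normalization it is flat. By Lemma B.5, its sign is asymptotically balanced, with noise stability tending to $\frac2\pi\arcsin\rho^2$.

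### B.7 Proof of Theorem 4.1

Take counterexamples with $M=m$ and $n\ge m$. By anonymity and homogeneity, all pairs contribute equally. So take $f^{(m)}=\sigma_{12}(W)$ and $g^{(m)}=\sigma_{12}(W')$. Let $\mathfrak G_m$ be the alternating group on $\{3,\dots,n\}$. Its fixed coordinates are $(1,2)$ and $(2,1)$, so $\mathcal F_0$ is generated by the limits of $W_{12}$ and $W_{21}$.

**Step 1: $f_0=g_0=\frac12$.** Fix values $u,u'$, and let $q=\mathbb P(W_{12}=u,\,W_{21}=u')$. For a fixed linear order, count the pairs with $i$ above $j$ and $(W_{ij},W_{ji})=(u,u')$. The count is binomial with parameters $\binom n2$ and $q$.

By Hoeffding's inequality, the count deviates from its mean by more than $n^{7/4}$ with probability at most $2e^{-4n^{3/2}}$. A union bound covers all $n!$ orders. In particular it covers the order produced by $\sigma(W)$ with ties broken at random. Taking expectations and using anonymity,
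$$
n(n-1)\,\mathbb E\big[\sigma_{12}(W)\,\mathbf 1\{W_{12}=u,\,W_{21}=u'\}\big]=(q+o(1))\binom n2.
$$
So $f_0=\frac12$, and likewise $g_0=\frac12$.

Put $\Psi_k=\mathbb E\,J_{\rho^{k+1}}(f_k,g_k)$. By (9), for every $K\ge0$,
$$
\lim_m\operatorname{Swap}=1-2\,\mathbb E[fg]\ge1-2\Psi_K=\frac{\arccos\rho}\pi+2\sum_{k=1}^K(\Psi_{k-1}-\Psi_k).\tag{10}
$$
The case $K=0$ proves the first assertion.

**Step 2: the cost of each order.** Let the judges be interchangeable. Conditioning on the hidden variables gives $\mathbb E[w(W)w(W')]\ge(\mathbb Ew)^2$ for every function $w$.

The two judges have the same marginals and use the same semantics. So $f_k$ and $g_k$ can be approximated in $L^2$ by limits of $w^{(m)}(W)$ and $w^{(m)}(W')$, with the same $[0,1]$-valued functions $w^{(m)}$. It follows that, for every continuous $c$ on $[0,1]$,
$$
\mathbb E[c(f_k)c(g_k)]\ge\big(\mathbb E\,c(f_k)\big)^2.\tag{11}
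$$

Expand $J_r(p,q)=\sum_{l\ge0}r^lc_l(p)c_l(q)$, where the $c_l(p)$ are the normalized Hermite coefficients of $\mathbf 1[\xi\le\Phi^{-1}(p)]$. The function $-c_1(p)=\Phi'(\Phi^{-1}(p))$ is concave and nonnegative, and it equals $1/\sqrt{2\pi}$ at $\frac12$. So it is at least $\sqrt{2/\pi}\min(p,1-p)$. By (8) and (11),
$$
\begin{aligned}
\Psi_{k-1}-\Psi_k&\ge\mathbb E\big[(J_{\rho^k}-J_{\rho^{k+1}})(f_k,g_k)\big]\\
&=\sum_{l\ge1}\big(\rho^{kl}-\rho^{(k+1)l}\big)\,\mathbb E[c_l(f_k)c_l(g_k)]\ \ge\ \frac2\pi\rho^k(1-\rho)\,\delta_k^2.
\end{aligned}
$$
As in B.5, invariant statistics of order $k$ are pattern counts for large $m$. So Lemma B.8 gives $\delta_k\ge\lim_m\Delta^\circ_{k,m}$. Insert these bounds in (10) and let $K\to\infty$. The tail of the series in (3) is at most $\rho^{K+1}/\pi$, uniformly in $m$, so we obtain a contradiction. ∎

### B.8 Proof of Theorem 4.2

Write $b=b_n$, $\eta=a-b$ and $\omega=n^{-1/2}$. Put
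$$
A=\frac{W^\top}{n\mu},\qquad\Pi=\frac1n\mathbf 1\mathbf 1^\top,\qquad N=A-\Pi.
$$
Vector errors are measured in the norm $|y|=(\frac1n\sum_jy_j^2)^{1/2}$, so $\|y\|_\infty\le|y|/\omega$. All $O$ and $o$ estimates hold in probability. We have
$$
\|N\|_{\rm op}=O(\omega),\qquad|\Pi N\mathbf 1|=O(\omega^2),\qquad\|N\mathbf 1\|_\infty=o(1).
$$
The first holds because a matrix with independent, centered, bounded entries has norm $O(\sqrt n)$ [26, Theorem 4.4.5], and the diagonal of $N$ contributes only $1/n$. The other two follow from Chebyshev's and Hoeffding's inequalities.

The third estimate gives $\|W\|_1=(1+o(1))n\mu$, and $\|D\|_1\le\|W\|_1^2$. So the conditions after (1) hold with probability tending to one.

**Step 1: the scores are nearly constant.** Let $s\in[0,2]^n$ be the fixed point, $\bar s$ its mean, and $u=As$. With entrywise division, (1) reads
$$
s=\frac{1+bAu}{1+au}.
$$
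Both $u$ and $Au$ equal $\bar s\mathbf 1+O(\omega)$, and $u\ge0$. So $s$ is within $O(\omega)$ of a constant vector, and hence $|s-\bar s\mathbf 1|=O(\omega)$. Substituting in $u=\bar s\mathbf 1+Ns$ gives
$$
u=\bar s(\mathbf 1+N\mathbf 1)+O(\omega^2),\qquad\|u-\bar s\mathbf 1\|_\infty=o(1).\tag{12}
$$
In particular $\bar s\ge\frac12$ with probability tending to one, since $s\ge1/(1+au)$.

Put $y=u-s$. Then $|y|=O(\omega)$ and, by (12), $|\Pi y|=O(\omega^2)$. So $|Ay|=O(\omega^2)$.

**Step 2: expansion.** The fixed point equation can be written exactly as
$$
s-\mathbf 1=\frac{bAy}{1+au}-\eta\,\frac u{1+au}.
$$
Thus $\bar s=1+O(\omega^2+\eta)$. With $c=1+a\bar s$, we have
$$
\frac u{1+au}=\frac{\bar s}c+\frac{u-\bar s}{c(1+au)}.
$$
By (12), replacing the remaining denominators $1+au$ by $c$ causes a uniform relative error $o(1)$. Write $\equiv$ for equality up to a multiple of $\mathbf 1$. Then
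$$
s\equiv\frac bcNy-\frac{\eta\bar s}{c^2}N\mathbf 1+o(\omega^2+\eta\omega).
$$
It follows that $|s-\bar s\mathbf 1|=O(\omega^2+\eta\omega)$. By (12), $y=\bar sN\mathbf 1+O(\omega^2+\eta\omega)$. Substituting again,
$$
s\equiv\frac{\bar s}{c^2}\big(bc\,N^2\mathbf 1-\eta\,N\mathbf 1\big)+o(\omega^2+\eta\omega).\tag{13}
$$

Let $\nu=\sqrt v/\mu$. Then $N\mathbf 1=\nu\omega P_1+O(\omega^2)$ and $N^2\mathbf 1=\nu^2\omega^2P_2+O(\omega^3)$. For the second estimate, note that in each coordinate of $(n\mu)^2N^2\mathbf 1$ the walks with a repeated vertex have a sum of $L^2$ norm $O(\sqrt n)$. Also $|P_1|,|P_2|=O(1)$.

If $t<\infty$, then $b\to a$ and $c\to1+a$. The ratio of the coefficients of $-P_1$ and $P_2$ in (13) is then $\eta/(\omega bc\nu)\to\cot\theta$. If $t=\infty$, the $P_1$ term dominates both the other term and the error. In either case, after an increasing affine change of the scores,
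$$
s=S+o(1),\qquad S=\sin\theta\,P_2-\cos\theta\,P_1.
$$

**Step 3: the limit.** By Lemma B.9, $(F_1,F'_1)$ and $(F_2,F'_2)$ converge jointly to independent standard Gaussian pairs with correlations $r$ and $r^2$. So $S(1)-S(2)$ has a continuous limit law. By Markov's inequality, all but $o(n)$ coordinates of $s-S$ are $o(1)$. Hence $s$ and $S$ order all but $o(n^2)$ pairs alike, and we may replace GRASP by the ranking according to $S$.

The two judges' values of $S(1)-S(2)$ have limiting correlation $r\cos^2\theta+r^2\sin^2\theta$. The limiting correlation of $S(1)-S(2)$ with $-F_1$ is $\cos\theta$. Sheppard's formula gives both swap distances.

Finally, $F_2$ is asymptotically independent of the pair formed by $F_1$ and any $(1,M)$-predictor. In the limit, the best prediction of $\mathbf 1[\sin\theta\,F_2>\cos\theta\,F_1]$ from this pair is $\mathbf 1[F_1<0]$, which has error $\theta/\pi$. So $\liminf_n\Delta_{1,M}\ge\theta/\pi$ for every $M$. Lipschitz functions of the pattern count $F_1$ approach this error as $M\to\infty$. Since $\Delta_{1,M}\le\Delta^\circ_{1,M}$, both depths have the stated limit. ∎
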